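\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\e}{{\rm e}}

\begin{document}
\title{The principle of smooth fit for time-changed Brownian motion in several dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-dimensional diffusion in natural scale and a differentiable reward, smooth fit can fail only at atoms of the speed measure. We determine what replaces the atoms in dimension $d\ge2$. The setting is perpetual discounted optimal stopping, with bounded non-negative continuous rewards, of Brownian motion time-changed by a speed measure $m$ of the local Kato class.

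We show that the stopping points at which the reward is differentiable but the value function is not form a $(d-1)$-rectifiable set, and we compute the jump of the normal derivative almost everywhere on it. This set has zero $(d-1)$-dimensional measure for all rewards if and only if $m$ is singular to the surface measure of every Lipschitz graph. The Riesz representing measure of the value function is free of a boundary term for all $C^2$ rewards if and only if $m$ is singular to every harmonic measure.

In the plane, for $C^2$ rewards, a bounded solution of the free boundary problem with smooth fit is always the value function. For every $d\ge3$ this can fail, even when $m$ is absolutely continuous. Sticky and Liouville Brownian motions serve as examples.
\end{abstract}

\section{Introduction}

Let $W=(W_t)_{t\ge0}$ be a standard Brownian motion in $\R^d$, $d\ge2$, started from $x$ under $\PP_x$. For an open ball $U$ we write $\tau_U$ for the exit time and $G_U$ for the Green kernel of $-\Delta$ in $U$. A Radon measure $\mu$ with bounded potentials $G_U\mu$ has a continuous additive functional $A^\mu$, determined by
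$$
\E_x\int_0^{\tau_U}f(W_t)\,dA^\mu_t=G_U(f\mu)(x),\qquad f\ge0,\ x\in U.
$$
We call a Radon measure $m$ a \emph{speed measure} if
\begin{description}
\item[(M1)] $G_Um$ is finite and continuous for every ball $U$, that is, $m$ is of the local Kato class;
\item[(M2)] $A:=A^m$ is strictly increasing and unbounded, $\PP_x$-a.s.\ for every $x$.
\end{description}
Condition (M1) holds if locally $m(B(x,r))\le Cr^s$ for some $s>d-2$, and (M2) holds if $m\ge c\,dx$ with $c>0$. The process $X_t:=W_{A^{-1}(t)}$ is the $d$-dimensional counterpart of a diffusion in natural scale. The choice $m=2\,dx$ gives $X=W$, and a singular part of $m$ makes $X$ sticky.

Fix $\alpha>0$. By a \emph{reward} we mean a bounded continuous function $g\ge0$. The value function and the stopping region are
\begin{equation}\label{osp}
V(x):=\sup_\tau\E_x\big(\e^{-\alpha\tau}g(X_\tau)\big)
=\sup_\tau\E_x\big(\e^{-\alpha A_\tau}g(W_\tau)\big),\qquad \Gamma:=\{V=g\}.
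\end{equation}
The suprema are over the stopping times of $X$ and $W$, respectively, and the payoff is zero on $\{\tau=\infty\}$. The function $V$ is the least $\alpha$-excessive majorant of $g$ for $X$, see Shiryaev \cite{Sh}.

Our starting point is a result of Salminen and Ta \cite{ST} on the line. In natural scale it says that an $\alpha$-excessive function $u$ with Riesz representing measure $\sigma_u$ satisfies
\begin{equation}\label{onedim}
u'(z+)-u'(z-)=\alpha u(z)\,m(\{z\})-\sigma_u(\{z\}).
\end{equation}
At a point of $\Gamma$ where $g$ is differentiable, $V$ can only have a convex corner. So smooth fit can fail only at an atom of $m$, and it does fail for sticky Brownian motion, see Crocce and Mordecki \cite{CM}. For related one-dimensional results we refer to Salminen \cite{Sa}, Peskir \cite{Pe} and Lamberton and Zervos \cite{LZ}.

When $d\ge2$ a speed measure has no atoms, but it may charge surfaces, Cantor sets or dense null sets. We ask for which $m$ the principle of smooth fit is then valid. The principle is used in three forms.
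\begin{description}
\item[(A)] The value function is differentiable at the points of $\Gamma$ where $g$ is.
\item[(B)] For $g\in C^2$, the representing measure of $V$ is the restriction of $\alpha g\,m-\Delta g\,dx$ to $\Gamma$, with no further term on the boundary. This underlies the Green kernel method, see Christensen et al.\ \cite{CCMS}. It means that $(V-g)(X)$ has no local time at zero, a property studied by Jacka \cite{Ja}.
\item[(C)] For $g\in C^2$, a bounded solution of the free boundary problem which satisfies smooth fit is the value function.
\end{description}
We find that these three forms have different ranges of validity. Let $\HH$ denote the $(d-1)$-dimensional Hausdorff measure, and consider the conditions
\begin{description}
\item[(R)] $m$ is singular to $\HH|_S$ for every $(d-1)$-dimensional Lipschitz graph $S$;
\item[(H)] $m$ is singular to the harmonic measure of every bounded domain.
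\end{description}
The set where (A) fails is always rectifiable, and an exact analogue of (\ref{onedim}) holds $\HH$-a.e.\ on it. This set is $\HH$-null for all rewards if and only if (R) holds (Theorem \ref{thmA}). Form (B) holds for all $C^2$ rewards if and only if the strictly stronger condition (H) holds (Theorem \ref{thmB}). Form (C) holds for every speed measure if $d=2$, and fails for some speed measure in each dimension $d\ge3$ (Theorem \ref{thmC}). On the line, (R) and (H) both say that $m$ has no atoms. No assumption on the shape of $\Gamma$ is made anywhere.

The closest multidimensional results on (A) need regular dynamics. De Angelis and Peskir \cite{DP} assume a continuously differentiable flow and a probabilistically regular boundary, and Federico, Ferrari and Rosestolato \cite{FFR} assume semiconvexity. Neither is available for a general speed measure. Concerning (B), Jacka \cite{Ja} and Jacka and Norgilas \cite{JN} show in great generality that the local time and the compensator of the Snell envelope are dominated by the decreasing part of the gains process. The smooth pasting theorems in \cite{JN} are one-dimensional. We know of no earlier necessary and sufficient condition on the speed measure for $d\ge2$.

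The proofs use several deep theorems of harmonic analysis, which we quote in Theorems \ref{known} and \ref{ntv}. The passage from a finite maximal Riesz transform to rectifiability follows the scheme of Azzam et al.\ \cite{AHM}.

In the next section we give the Riesz representation and study the Laplacian of a function on its zero set. The third section extends (\ref{onedim}) to $\R^d$. The fourth section contains the three theorems on optimal stopping. Their converse parts all rest on one construction, Proposition \ref{well}, which turns any common part of $m$ and a harmonic measure into a boundary term for a smooth reward. We end with two examples.

\section{Riesz representation and harmonic measure}

We begin with notation. Let $\Phi$ be the fundamental solution, $\Delta\Phi=\delta_0$. Fix a smooth radial probability density $\phi$ supported in the unit ball and put $\phi_r=r^{-d}\phi(\cdot/r)$. Then
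\begin{equation}\label{moll}
\Phi*\phi_r\ge\Phi,\qquad \Phi*\phi_r=\Phi\ \text{ off }B(0,r),\qquad |\nabla\Phi*\phi_r|\le Cr^{1-d}.
\end{equation}
A set is \emph{rectifiable} if $\HH$-almost all of it is covered by countably many (rotated) Lipschitz graphs. It is \emph{purely unrectifiable} if it meets each such graph in an $\HH$-null set. For a Radon measure $\mu$ let
$$
\Theta^*(\mu,z):=\limsup_{r\downarrow0}\,r^{1-d}\mu(B(z,r)).
$$
By \cite[Theorem 6.9]{Ma}, for Borel sets $N$ and $0<t<\infty$,
\begin{equation}\label{dens}
\begin{aligned}
&\mu(N)\le Ct\,\HH(N)&&\text{if }\Theta^*(\mu,\cdot)\le t\text{ on }N,\\
&\mu(N)\ge C^{-1}t\,\HH(N)&&\text{if }\Theta^*(\mu,\cdot)\ge t\text{ on }N.
\end{aligned}
\end{equation}
If $S$ is a Lipschitz graph with unit normal $n$, then for $\HH$-a.e.\ $z\in S$
\begin{equation}\label{theta}
r^{1-d}\mu(z+r\,\cdot\,)\to\theta_\mu(z)\,\HH|_{n(z)^\perp}\quad\text{vaguely as }r\downarrow0.
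\end{equation}
Here $\theta_\mu$ is the density of the part of $\mu$ that is absolutely continuous with respect to $\HH|_S$. It will play the role of $\mu(\{z\})$ in (\ref{onedim}).

For an open set $O$, let $\DD(O)$ be the class of functions that are locally differences of bounded superharmonic functions. We use the following standard facts, see \cite{AG,BG}. If $v\in\DD(O)$, then $\Delta v$ is a signed Radon measure. Its total variation has locally bounded potentials and charges no polar set. The process $v(W_t)-A_t^{\Delta v}$ is a continuous local martingale until $W$ leaves $O$. The mean $M_v(z,r)$ of $v$ over $\partial B(z,r)$ satisfies
\begin{equation}\label{mean}
M_v(z,r)-v(z)=\frac1{s_d}\int_0^r\frac{\Delta v(B(z,t))}{t^{d-1}}\,dt,\qquad \bar B(z,r)\subset O,
\end{equation}
where $s_d$ is the area of the unit sphere.

We also need balayage. Let $K$ be relatively closed in a ball $U$, let $T:=\inf\{t>0:W_t\in K\}$, and let $\lambda$ be a finite measure on $U$. Then
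\begin{equation}\label{bal}
\E_x\big(G_U\lambda(W_T);T<\tau_U\big)=G_U\hat\lambda(x),\qquad
\hat\lambda:=\int\PP_y(W_T\in\cdot\,,\,T<\tau_U)\,\lambda(dy).
\end{equation}
Moreover $\PP_y(T=0)=1$ for all $y\in K$ outside a polar set.

\begin{proposition}\label{riesz}
(The Riesz representation) Let $u$ be a locally bounded $\alpha$-excessive function of $X$. Then $u\in\DD(\R^d)$, and there is a Radon measure $\sigma_u\ge0$ such that
\begin{equation}\label{lap}
\Delta u=\alpha u\,m-\sigma_u.
\end{equation}
For every reward, $V$ is continuous and $\sigma_V$ is carried by $\Gamma$.
\end{proposition}

\begin{proof}
The process $\e^{-\alpha A_t}u(W_t)$ is a right-continuous supermartingale. Integration by parts shows that $u(W_t)-\alpha\int_0^tu(W_s)\,dA_s$ is a local supermartingale. Let $U$ be a ball. Adding the martingale associated with $\alpha G_U(um)$, we see that the bounded function $u+\alpha G_U(um)$ is excessive for $W$ killed at $\tau_U$. Hence it is superharmonic, and
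\begin{equation}\label{rep}
u=h+G_U\sigma_u-\alpha G_U(um)\quad\text{in }U,
\end{equation}
with $h$ harmonic and $\sigma_u\ge0$. This proves (\ref{lap}). It also follows that
\begin{equation}\label{ito}
\e^{-\alpha A_t}u(W_t)+\int_0^t\e^{-\alpha A_s}\,dA^{\sigma_u}_s\quad\text{is a local martingale.}
\end{equation}

If $u\le C$ on $U$, then $G_U(um)$ and $G_U((C-u)m)$ are lower semicontinuous and, by (M1), have a continuous sum. So both are continuous. Thus $V$ is lower semicontinuous by (\ref{rep}), and $\Gamma$ is closed.

On a closed ball in $\Gamma^c$ we have $V>g+\varepsilon$ for some $\varepsilon>0$. The process $\e^{-\alpha A_t}V(W_t)$ is a martingale until $W$ enters $\{V\le g+\varepsilon\}$, see \cite[Chapter 3]{Sh}. By (\ref{ito}), $\sigma_V$ vanishes inside the ball, so $\sigma_V$ is carried by $\Gamma$. Since $V=g$ on $\Gamma$, formula (\ref{rep}) shows that the restriction of $G_U\sigma_V$ to the support of $\sigma_V$ is continuous. By the Evans--Vasilesco continuity principle $G_U\sigma_V$ is continuous, and hence so is $V$.
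\end{proof}

By a \emph{harmonic measure} we mean the $\PP_x$-law $\omega_D^x$ of the exit position of $W$ from a bounded domain $D\ni x$. The next lemma explains why these measures enter the problem. Part (i) is Kato's inequality, cf.\ Brezis and Ponce \cite{BP}.

\begin{lemma}\label{zero}
Let $v\in\DD(O)$ be non-negative and put $Z:=\{v=0\}$.
\begin{itemize}
\item[(i)] The measure $\Delta v|_Z$ is non-negative. Twice its additive functional is the local time of $v(W)$ at zero.
\item[(ii)] If $O=\R^d$ and $v$ is continuous, then $\Delta v|_Z$ is absolutely continuous with respect to a countable sum of harmonic measures.
\item[(iii)] Assume that locally $\Delta v\ge-C\,dx$. If $N\subset Z$ is a Borel set of $\sigma$-finite $\HH$-measure and $v$ is differentiable at each point of $N$, then $\Delta v$ vanishes on $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Tanaka's formula, the local time at zero of the non-negative continuous semimartingale $Y=v(W)$ is $2\int{\bf 1}_{\{Y=0\}}dY$. The martingale part does not contribute to this integral. So the local time equals $2\int{\bf 1}_Z(W)\,dA^{\Delta v}$. Since it is increasing, $\Delta v|_Z\ge0$.

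(ii) Let $K\subset Z$ be compact and let $U\supset K$ be a ball. Write $v=h-G_U(\Delta v)$ with $h$ harmonic in $U$. Choose $\chi\in C_c^\infty(U)$ equal to one near $K$, and set $\lambda:=\Delta v|_U+\Delta(\chi h)\,dx$. Then $\lambda=\Delta v$ on $K$, and
$$
G_U\lambda=G_U(\Delta v)-\chi h=-v=0\quad\text{on }K.
$$
Applying (\ref{bal}) to $\lambda^+$ and $\lambda^-$ gives $G_U\hat\lambda=0$, so $\hat\lambda=0$. As $|\lambda|$ charges no polar set, balayage leaves $\lambda|_K$ unchanged. Therefore
$$
\Delta v|_K=-\int_{U\setminus K}\PP_y(W_T\in\cdot\,,\,T<\tau_U)\,\lambda(dy).
$$
The integrand is the restriction to $K$ of $\omega_D^y$, where $D$ is the component of $U\setminus K$ containing $y$. There are countably many components, and by Harnack's inequality the null sets of $\omega^y_D$ do not depend on $y\in D$. Since $Z$ is $\sigma$-compact, (ii) follows.

(iii) Let $z\in N$, so that $v(x)=o(|x-z|)$. The measure $\mu:=\Delta v+C\,dx$ is non-negative near $z$. By (\ref{mean}),
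$$
\mu(B(z,r))\int_r^{2r}t^{1-d}\,dt\le s_dM_v(z,2r)+O(r^2)=o(r).
$$
Hence $\Theta^*(|\Delta v|,z)=0$ on $N$, and (\ref{dens}) applies.
\end{proof}

We conclude the section with the facts on harmonic measure that will be needed.

\begin{thm}\label{known}
\begin{itemize}
\item[(a)] {\rm(Dahlberg \cite{Da})} On the boundary of a bounded Lipschitz domain, harmonic measure and $\HH$ have the same null sets.
\item[(b)] {\rm(Wolff \cite{Wo1})} If $d=2$, every harmonic measure is carried by a set of $\sigma$-finite length.
\item[(c)] {\rm(Bourgain \cite{Bo})} Every harmonic measure is carried by a set of Hausdorff dimension less than $d$. In particular, it is singular to Lebesgue measure.
\item[(d)] {\rm(Wolff \cite{Wo2}; Lewis, Verchota and Vogel \cite{LVV})} If $d\ge3$, there are $s\in(d-1,d)$ and a harmonic measure which is not carried by any set of Hausdorff dimension at most $s$.
\end{itemize}
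\end{thm}

Notice that (H) implies (R), by part (a).

\section{Differentiability}

An excessive function on $\R^d$ need not be continuous. We therefore study it at the points which matter in optimal stopping. Say that $u$ is \emph{supported at} $z$ if for some $p\in\R^d$
\begin{equation}\label{supp}
u(x)\ge u(z)+p\cdot(x-z)-o(|x-z|)\quad\text{as }x\to z.
\end{equation}
Say that $u$ is \emph{differentiable in the mean} at $z$ if for some $p\in\R^d$
$$
\int_{B(z,r)}|u(x)-u(z)-p\cdot(x-z)|\,dx=o(r^{d+1}).
$$
If both properties hold, the two vectors $p$ coincide. The following theorem is the $d$-dimensional version of (\ref{onedim}).

\begin{thm}\label{exc}
Let $u$ be a locally bounded $\alpha$-excessive function of $X$. Let $J$ be the set of points at which $u$ is supported but not differentiable in the mean. Then
\begin{itemize}
\item[(i)] $\Theta^*(m,z)>0$ for every $z\in J$;
\item[(ii)] $J$ is rectifiable;
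\item[(iii)] for $\HH$-a.e.\ $z\in J$, with $n(z)$ the approximate unit normal to $J$,
\begin{equation}\label{wedge}
\frac{u(z+rx)+u(z-rx)-2u(z)}r\to j(z)\,|n(z)\cdot x|\quad\text{in }L^1_{\rm loc}(dx)
\end{equation}
as $r\downarrow0$, where
\begin{equation}\label{jump}
j(z)=\alpha u(z)\,\theta_m(z)-\theta_{\sigma_u}(z)>0.
\end{equation}
\end{itemize}
\end{thm}

Thus $j(z)$ is the jump of the normal derivative, in the sense of (\ref{wedge}). For the proof, define the truncated and maximal Riesz transforms of a finite signed measure $\nu$ by
$$
R_\varepsilon\nu(z):=\int_{|z-y|>\varepsilon}\nabla\Phi(z-y)\,\nu(dy),\qquad R_*\nu:=\sup_{\varepsilon>0}|R_\varepsilon\nu|.
$$
The Riesz transform is said to be bounded on $L^2(\mu)$ if the maps $f\mapsto R_\varepsilon(f\mu)$ are bounded there uniformly in $\varepsilon$. Part (a) below is a special case of the non-homogeneous $Tb$ theorem of Nazarov, Treil and Volberg. See \cite{Vo}, and also \cite[Theorem 5.1]{To} for this formulation in the plane. Part (b) is due to Nazarov, Tolsa and Volberg \cite{NTV}.

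\begin{thm}\label{ntv}
{\rm(a)} Let $\nu\ne0$ be a finite signed measure with compact support, let $\mu=|\nu|$, and let $H$ be an open set. Assume that for some $C<\infty$
\begin{itemize}
\item every ball with $\mu(B(x,r))>Cr^{d-1}$ is contained in $H$;
\item $R_*\nu\le C$ outside $H$;
\item for every translate of the dyadic lattice, the union $Q^*$ of its cubes $Q$ with $|\nu(Q)|<\frac12\mu(Q)$ satisfies $\mu(H\cup Q^*)\le\frac12\mu(\R^d)$.
\end{itemize}
Then there is a Borel set $F_0\subset\R^d\setminus H$ with $\mu(F_0)>0$ such that the Riesz transform is bounded on $L^2(\mu|_{F_0})$.

{\rm(b)} If $F_0$ is a Borel set with $\HH(F_0)<\infty$ and the Riesz transform is bounded on $L^2(\HH|_{F_0})$, then $F_0$ is rectifiable.
\end{thm}

\begin{proof}[Proof of Theorem \ref{exc}]
Put $\nu:=\Delta u=\alpha u\,m-\sigma_u$. For $z\in J$ take $p$ as in (\ref{supp}), and let $v(x):=u(x)-u(z)-p\cdot(x-z)$. Since $|v|=v+2v^-$, formula (\ref{mean}) gives
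\begin{equation}\label{absmean}
M_{|v|}(z,r)\le\frac1{s_d}\int_0^r\frac{\nu^+(B(z,t))}{t^{d-1}}\,dt+o(r).
\end{equation}
As $u$ is not differentiable in the mean at $z$, we must have $\Theta^*(\nu^+,z)>0$. This proves (i), because $\nu^+\le\alpha u\,m$.

\smallskip
\emph{The maximal Riesz transform.} Suppose in addition that $\Theta^*(|\nu|,z)<\infty$. By (\ref{dens}) this excludes only an $\HH$-null set. Then (\ref{absmean}) yields
\begin{equation}\label{lin}
\int_{B(z,r)}|v|\,dx\le Cr^{d+1}\quad\text{for small }r.
\end{equation}
Consequently $\nabla(u*\phi_r)(z)=p+(v*\nabla\phi_r)(z)$ stays bounded as $r\downarrow0$. Let $U$ be an open ball containing $z$. The function $u-\Phi*(\nu|_U)$ is harmonic in $U$, so $(\nabla\Phi*\phi_r*\nu|_U)(z)$ stays bounded too. By (\ref{moll}), this vector differs from $R_r(\nu|_U)(z)$ by at most $Cr^{1-d}|\nu|(\bar B(z,r))$. Hence $R_*(\nu|_U)(z)<\infty$, a property which does not depend on the choice of $U\ni z$.

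We have shown that $\HH$-almost all of $J$ lies in the Borel set $E$ of points $z$ with
$$
\Theta^*(\nu^+,z)>0,\qquad\Theta^*(|\nu|,z)<\infty,\qquad R_*(\nu|_U)(z)<\infty\ \text{ for }U\ni z.
$$
By (\ref{dens}), $\HH|_E$ is $\sigma$-finite and equivalent to $\nu^+|_E$, while $\nu^-|_E\ll\HH|_E$. Since $\nu^-\perp\nu^+$, it follows that $\nu^-(E)=0$.

\smallskip
\emph{Rectifiability.} Assume that $E$ is not rectifiable. Then it contains a compact purely unrectifiable set $F$ with $0<\HH(F)<\infty$, on which $d\nu/d\HH$ lies between two positive constants. Around a $|\nu|$-density point of $F$ choose an open ball $U$ with $|\nu|(U\setminus F)<|\nu|(U)/20$. Put $\nu_0:=\nu|_U$ and $\mu:=|\nu_0|$.

Both $R_*\nu_0$ and $\sup_rr^{1-d}\mu(B(\cdot,r))$ are finite on $F\cap U$. They are therefore bounded on a compact set $F'\subset F\cap U$ whose complement $H$ satisfies $\mu(H)\le\mu(\R^d)/10$. A ball not contained in $H$ meets $F'$, so the first two hypotheses of Theorem \ref{ntv}(a) hold. A cube with $|\nu_0(Q)|<\mu(Q)/2$ has $\nu_0^-(Q)>\mu(Q)/4$. By the dyadic maximal inequality,
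$$
\mu(Q^*)\le4\nu_0^-(\R^d)\le4\mu(U\setminus F)\le\mu(\R^d)/5,
$$
and the third hypothesis holds as well.

We obtain $F_0\subset F'$ with $\mu(F_0)>0$ such that the Riesz transform is bounded on $L^2(\mu|_{F_0})$. As $\mu$ and $\HH$ are comparable on $F_0$, it is bounded on $L^2(\HH|_{F_0})$. By Theorem \ref{ntv}(b) the set $F_0$ is rectifiable, which contradicts the choice of $F$. This proves (ii).

\smallskip
\emph{The jump.} By (\ref{theta}), for $\HH$-a.e.\ $z\in E$ the measures $\nu_r:=r^{1-d}\nu(z+r\,\cdot\,)$ converge vaguely to $j(z)\HH|_{n(z)^\perp}$, where $j=\alpha u\theta_m-\theta_{\sigma_u}$. Moreover $j>0$ a.e.\ on $E$, since $\nu|_E$ is non-negative and equivalent to $\HH|_E$.

Take such a point $z\in J\cap E$ and let $v_r(x):=v(z+rx)/r$. Then $\Delta v_r=\nu_r$ has locally bounded total variation as $r\downarrow0$. By (\ref{lin}), $\int_{B(0,L)}|v_r|\le CL^{d+1}$ whenever $rL$ is small. Hence $(v_r)$ is relatively compact in $L^1_{\rm loc}$ as $r\downarrow0$. For any limit $v_0$, the function $v_0(x)-\frac12j(z)|n(z)\cdot x|$ is harmonic. Its $L^1$ norm on $B(0,L)$ is at most $CL^{d+1}$ for all $L>0$, so it is linear. All limits thus have the even part $\frac12j(z)|n(z)\cdot x|$, and (\ref{wedge}) follows.
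\end{proof}

\section{Application to optimal stopping}

Given a reward $g$, define the set where smooth fit fails by
$$
\Sigma:=\{z\in\Gamma:\ g\text{ is differentiable at }z\text{ and }V\text{ is not}\}.
$$
If both functions are differentiable at $z\in\Gamma$, their gradients agree, because $V\ge g$.

\subsection{The representing measure of the value function}

Let $g$ be a $C^2$ reward. We call $\beta:=\Delta(V-g)|_\Gamma$ the \emph{boundary measure}. By Proposition \ref{riesz},
\begin{equation}\label{beta}
\sigma_V+\beta=(\alpha g\,m-\Delta g\,dx)|_\Gamma.
\end{equation}
Lemma \ref{zero} shows that $\beta$ is non-negative and absolutely continuous with respect to a countable sum of harmonic measures. By Theorem \ref{known}(c) it is singular to Lebesgue measure, so (\ref{beta}) gives
\begin{equation}\label{bound}
0\le\beta\le\alpha g\,m.
\end{equation}
Also $\Delta(V-g)\ge-|\Delta g|\,dx$. Lemma \ref{zero}(iii) therefore yields
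\begin{equation}\label{null}
\beta(N\setminus\Sigma)=0\quad\text{for every Borel set $N$ of $\sigma$-finite $\HH$-measure.}
\end{equation}

The next proposition shows that every common part of $m$ and a harmonic measure produces a boundary measure. The reward is a shallow well with a flat bottom. The difficulty is that $m$ is arbitrary outside the common part, and a smooth reward cannot compensate for this other mass.

\begin{proposition}\label{well}
Let $\omega$ be a harmonic measure, and let $F$ be a Borel set with $\omega(F)>0$ and $\omega|_F\ll m$. For every $\alpha>0$ there is a reward $g\in C_c^\infty(\R^d)$ with $\beta(F)>0$.
\end{proposition}

\begin{proof}
Let $\omega=\omega_D^{x_0}$, and let $u:=\Phi*\omega-\Phi(\cdot-x_0)$ be the extended Green function of $D$. Away from $x_0$ it is non-negative, locally bounded and subharmonic, with $\Delta u=\omega$. It vanishes on $\partial D$ outside a polar set, hence $\omega$-a.e. After shrinking $F$ we may assume that $F\subset\partial D$ is compact, that $u=0$ on $F$, and that $\omega|_F\le C_0m$.

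\smallskip
\emph{Step 1: choice of a ball.} By the differentiation theorem for Radon measures there is $z\in F$ such that, with $B_r:=B(z,r)$,
\begin{equation}\label{point}
(m+\omega)(B_r\setminus F)=o(\omega(B_r)),\qquad\liminf_{r\downarrow0}r^{-d}\omega(B_r)>0.
\end{equation}
The second property implies that $\omega(B_{4r})\le4^{d+1}\omega(B_r)$ along a sequence of radii tending to zero. From now on $r$ is a sufficiently small term of this sequence. Put
$$
a:=\omega(B_{4r}),\qquad K:=F\cap\bar B_r,\qquad M:=M_u(z,2r).
$$
Then $\omega(K)\ge c_0a$ with $c_0:=4^{-d-2}$. Also $M\to0$ as $r\to0$, since $u$ is upper semicontinuous and $u(z)=0$.

By (\ref{mean}), $M\ge c\,ar^{2-d}$ and $M_u(z,4r)\le M+Car^{2-d}\le C'M$, with constants depending only on $d$. Apply Harnack's inequality to the least harmonic majorants of $u$ in $B_{4r}$ and in $B_{2r}$. The second of these is $u+G_{B_{2r}}\omega$. We obtain $C_1=C_1(d)$ such that
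\begin{equation}\label{harn}
u\le C_1M\ \text{ on }\bar B_{3r},\qquad G_{B_{2r}}\omega\ge M/C_1\ \text{ on }K.
\end{equation}

\smallskip
\emph{Step 2: the reward.} Set
$$
\varepsilon:=\frac{\alpha c_0}{2C_0C_1^2},\qquad\delta:=\varepsilon C_1M.
$$
Notice that $\varepsilon$ does not depend on $r$, and that $\delta\le1$ for small $r$. Choose $g\in C_c^\infty$ with $0\le g\le1+\delta$ and
$$
g=1\text{ on }\bar B_{2r},\qquad g\ge1\text{ on }\bar B_{3r},\qquad g=1+\delta\text{ on }\partial B_{3r}.
$$

\smallskip
\emph{Step 3: much of $K$ lies in $\Gamma$.} In $B_{2r}$ the continuous function $V-1$ takes values in $[0,\delta]$. Where it is positive we have $\Delta V=\alpha Vm\ge0$, so it is subharmonic in all of $B_{2r}$. Its Riesz decomposition gives $G_{B_{2r}}(\Delta V)\le\delta$. By (\ref{harn}) and the symmetry of the Green kernel,
$$
\frac M{C_1}\,\Delta V(K)\le\int_{B_{2r}}G_{B_{2r}}\omega\ d(\Delta V)=\int_{B_{2r}}G_{B_{2r}}(\Delta V)\,d\omega\le\delta a.
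$$
On $K\setminus\Gamma$ we have $\Delta V\ge\alpha m\ge\alpha\omega/C_0$. Thus $\omega(K\setminus\Gamma)\le C_0C_1^2\varepsilon a/\alpha=c_0a/2$, and
\begin{equation}\label{half}
\omega(K\cap\Gamma)\ge c_0a/2.
\end{equation}

\smallskip
\emph{Step 4: comparison with the Green function.} Let $U:=B_{3r}$ and $\lambda:=2\alpha\,m|_{U\setminus F}$. Let $\hat\lambda$ be the balayage (\ref{bal}) of $\lambda$ onto $F\cap U$. By (\ref{point}),
\begin{equation}\label{small}
\hat\lambda(U)\le\lambda(U)=o(a).
\end{equation}
Put $\tau:=\inf\{t>0:W_t\notin U\setminus F\}$. By (\ref{harn}) we have $g\ge1+\varepsilon u$ on $\partial U\cup(F\cap U)$. Using $g\le2$ and the subharmonicity of $u$, we get for $x\in U$
\begin{align*}
V(x)\ge\E_x\big(\e^{-\alpha A_\tau}g(W_\tau)\big)
&\ge1+\varepsilon\,\E_xu(W_\tau)-2\alpha\,\E_xA_\tau\\
&\ge1+\varepsilon u(x)-G_U\lambda(x)+G_U\hat\lambda(x).
\end{align*}
Hence $v:=V-1-\varepsilon u+G_U\lambda-G_U\hat\lambda$ is a non-negative member of $\DD(U)$. On $K\cap\Gamma$ we have $V=1$ and $u=0$, and outside a polar set also $G_U\lambda=G_U\hat\lambda$. Lemma \ref{zero}(i) now gives
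$$
0\le\Delta v=\beta-\varepsilon\omega+\hat\lambda\quad\text{on }K\cap\Gamma.
$$
By (\ref{half}) and (\ref{small}), $\beta(K)\ge\varepsilon c_0a/2-o(a)$. This is positive for small $r$.
\end{proof}

\begin{thm}\label{thmB}
Let $m$ be a speed measure and $\alpha>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $m$ satisfies {\rm(H)}.
\item[(ii)] For every $C^2$ reward, $\sigma_V=(\alpha g\,m-\Delta g\,dx)|_\Gamma$.
\item[(iii)] For every $C^2$ reward, the local time of $(V-g)(X)$ at zero vanishes.
\item[(iv)] For every $C^2$ reward and every $x$,
$$
V(x)=\E_x\int_0^\infty\e^{-\alpha A_t}\,{\bf 1}_\Gamma(W_t)\Big(\alpha g(W_t)\,dA_t-\tfrac12\Delta g(W_t)\,dt\Big).
$$
\end{itemize}
If {\rm(H)} fails, then (ii)--(iv) fail for some reward in $C_c^\infty$.
\end{thm}

\begin{proof}
For a given reward, each of the identities in (ii)--(iv) is equivalent to $\beta=0$. For (ii) this is (\ref{beta}), and for (iii) it is Lemma \ref{zero}(i) after a time change. For (iv), note that $V$ is bounded and $A_\infty=\infty$, so (\ref{ito}) gives $V(x)=\E_x\int_0^\infty\e^{-\alpha A}dA^{\sigma_V}$. By (\ref{beta}), the right-hand side in (iv) therefore equals $V(x)+\E_x\int_0^\infty\e^{-\alpha A}dA^\beta$.

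The measure $\beta$ is absolutely continuous with respect to $m$, by (\ref{bound}), and with respect to a countable sum of harmonic measures. So (H) forces $\beta=0$. If (H) fails, the Lebesgue decomposition provides $\omega$ and $F$ as in Proposition \ref{well}, and we obtain a reward in $C_c^\infty$ with $\beta\ne0$.
\end{proof}

\subsection{Smooth fit}

We return to rewards that are merely continuous. As in \cite{ST}, differentiability of $g$ is required only at the point under consideration.

\begin{thm}\label{thmA}
Let $m$ be a speed measure and $\alpha>0$.
\begin{itemize}
\item[(i)] For every reward, $\Sigma$ is a rectifiable subset of $\{\Theta^*(m,\cdot)>0\}$. At $\HH$-a.e.\ $z\in\Sigma$ the normal derivative of $V$ has, in the sense of (\ref{wedge}), the jump
$$
\alpha g(z)\,\theta_m(z)-\theta_{\sigma_V}(z)>0.
$$
\item[(ii)] We have $\HH(\Sigma)=0$ for every reward if and only if $m$ satisfies {\rm(R)}. If {\rm(R)} fails, then $\HH(\Sigma)>0$ for some reward in $C_c^\infty$.
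\end{itemize}
\end{thm}

\begin{proof}
(i) Let $g$ be differentiable at $z\in\Gamma$, with tangent affine function $\ell$. Then $V$ is supported at $z$. By Theorem \ref{exc} it suffices to show that differentiability of $V$ in the mean at $z$ implies its differentiability at $z$. We use a mean value argument of the kind found in Caffarelli and Kinderlehrer \cite{CK}.

Fix $\varepsilon>0$. For small $r$ we have $|g-\ell|\le\varepsilon r$ on $B(z,2r)$. Consider the continuous function $w:=(V-\ell-\varepsilon r)^+$ on this ball. Where $w>0$ we have $V>g$, and so $\Delta V=\alpha Vm\ge0$. Hence $w$ is subharmonic, and
$$
\sup_{B(z,r)}w\le Cr^{-d}\int_{B(z,2r)}|V-\ell|\,dx=o(r).
$$
Thus $-\varepsilon r\le V-\ell\le\varepsilon r+o(r)$ on $B(z,r)$. Since $\varepsilon$ is arbitrary, $V$ is differentiable at $z$.

(ii) Suppose that $\HH(\Sigma)>0$. By (i), $\theta_m>0$ on a subset of positive measure of some Lipschitz graph, so (R) fails.

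Conversely, suppose that (R) fails. Then some Lipschitz graph contains a compact set $F$ with $0<\HH(F)<\infty$ on which $m$ and $\HH$ are equivalent. The set $F$ lies in the boundary of a bounded Lipschitz domain. By Theorem \ref{known}(a) and Proposition \ref{well}, there is a reward in $C_c^\infty$ with $\beta(F)>0$. Then $\beta(F\cap\Sigma)>0$ by (\ref{null}), and $m(F\cap\Sigma)>0$ by (\ref{bound}). Hence $\HH(F\cap\Sigma)>0$.
\end{proof}

\begin{remark}
If $m(B(z,r))=o(r^{d-1})$ for every $z$, part (i) gives smooth fit at every point. We do not characterize all speed measures for which $\Sigma$ is always empty. Under {\rm(R)} the null set $\Sigma$ can be non-empty, see Proposition \ref{sticky}(iii).
\end{remark}

\subsection{Smooth fit as a sufficient condition}

Let $g$ be a $C^2$ reward. We call a bounded continuous function $\hat V\ge g$ a \emph{smooth fit solution} if, with $D:=\{\hat V=g\}$,
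\begin{description}
\item[(F1)] $\Delta\hat V=\alpha\hat V\,m$ in $D^c$, in the sense of distributions;
\item[(F2)] the measure $(\alpha g\,m-\Delta g\,dx)|_D$ is non-negative;
\item[(F3)] $\hat V$ is differentiable at every point of $D$.
\end{description}
By Proposition \ref{riesz} and (\ref{beta}), $V$ itself is a smooth fit solution whenever $\Sigma=\emptyset$.

\begin{thm}\label{thmC}
Let $\alpha>0$.
\begin{itemize}
\item[(i)] Let $d=2$, let $m$ be any speed measure and $g$ any $C^2$ reward. If $\hat V$ is a smooth fit solution, then $\hat V=V$ and $\beta=0$.
\item[(ii)] Let $d\ge3$. There are $\kappa>0$, a reward $g\in C_c^\infty$ and speed measures $m_0$ and $m_1$ with the following properties. For both measures, the value function of every $C^2$ reward is in $C^{1,\kappa}_{\rm loc}$. For $(m_0,g)$ the boundary measure is non-zero. For $(m_1,g)$ there is a smooth fit solution in $C^{1,\kappa}_{\rm loc}$ which is not the value function. Moreover $m_1=\rho\,dx$, where $\rho$ is bounded away from zero and continuous outside a compact Lebesgue null set.
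\end{itemize}
\end{thm}

\begin{proof}
(i) Put $v:=\hat V-g$. In a ball, choose a quadratic polynomial $q$ with $\Delta q\ge|\Delta g|$. For $\varepsilon>0$ the function $\max(v-\varepsilon+q,q)$ is subharmonic on $\{v>0\}$, by (F1), and on $\{v<\varepsilon\}$, where it equals $q$. Letting $\varepsilon\downarrow0$, we see that $v+q$ is subharmonic. So $v\in\DD(\R^2)$, and locally $\Delta v\ge-C\,dx$.

By Lemma \ref{zero}(ii) and Theorem \ref{known}(b), $\Delta v|_D$ is carried by a set of $\sigma$-finite length. By (F3) and Lemma \ref{zero}(iii) it vanishes. Therefore
$$
\Delta\hat V=\alpha\hat Vm-\hat\sigma,\qquad\hat\sigma:=(\alpha g\,m-\Delta g\,dx)|_D\ge0.
$$
It follows that $\e^{-\alpha A_t}\hat V(W_t)$ is a bounded supermartingale, which gives $\hat V\ge V$. It is a martingale until the entrance time $\tau$ of $D$. Since $A_\infty=\infty$, we get $\hat V(x)=\E_x(\e^{-\alpha A_\tau}g(W_\tau))\le V(x)$. Thus $\hat V=V$ and $\beta=\Delta v|_D=0$.

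\smallskip
(ii) Take $s$ and a harmonic measure $\omega$ as in Theorem \ref{known}(d), and put $\kappa:=s-d+1$. The points where $\limsup_{r\downarrow0}r^{-s}\omega(B(x,r))=\infty$ form a set of zero $s$-dimensional Hausdorff measure \cite[Theorem 6.9]{Ma}, which does not carry $\omega$. Using also Theorem \ref{known}(c), we find a compact Lebesgue null set $F$ such that $\mu:=\omega|_F$ is non-zero and
\begin{equation}\label{growth}
\mu(B(x,r))\le Cr^s\quad\text{for all }x\text{ and }r.
\end{equation}
Recall that the Newtonian potential of a compactly supported measure satisfying (\ref{growth}) is in $C^{1,\kappa}_{\rm loc}$. By (\ref{lap}) and (\ref{beta}), locally $|\Delta V|\le C(m+dx)$ for every $C^2$ reward. Hence $V\in C^{1,\kappa}_{\rm loc}$ whenever $m$ satisfies (\ref{growth}) for $r\le1$.

This applies to $m_0:=2\,dx+\mu$. Proposition \ref{well} gives a reward $g\in C_c^\infty$ whose boundary measure $\beta_0$ for $m_0$ is non-zero. Let $V_0>0$ be its value function and $\Gamma_0$ its stopping region.

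To construct $m_1$, we spread out the singular mass in the continuation region and discard the singular mass in $\Gamma_0$. Put $\nu:=\alpha V_0\,\mu|_{F\setminus\Gamma_0}$ and $\delta(y):=\frac12{\rm dist}(y,\Gamma_0)$, and define
$$
f(x):=\int\phi_{\delta(y)}(x-y)\,\nu(dy),\qquad
p(x):=\int\big(\Phi*\phi_{\delta(y)}-\Phi\big)(x-y)\,\nu(dy).
$$
By (\ref{moll}), $f$ and $p$ are non-negative, have compact support and vanish on $\Gamma_0$. Also $p=\Phi*(f\,dx-\nu)$.

Only points $y\in F$ with $|x-y|<\delta(y)$ contribute to $f(x)$. They satisfy $\delta(y)\ge\max\{{\rm dist}(x,F),\frac13{\rm dist}(x,\Gamma_0)\}$, so $f$ is continuous outside $F\cap\Gamma_0$. Separating the cases $\delta(y)\le r$ and $2^kr<\delta(y)\le2^{k+1}r$, and using $s<d$, we obtain
$$
\int_{B(x,r)}f\le\nu(B(x,2r))+C\sum_{k\ge0}2^{-kd}\,\nu(B(x,2^{k+2}r))\le Cr^s.
$$
In particular $p\in C^{1,\kappa}_{\rm loc}$. Now set
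$$
\hat V:=V_0+p,\qquad\rho:=\frac{2\alpha V_0+f}{\alpha\hat V},\qquad m_1:=\rho\,dx.
$$
Then $\rho=2$ on $\Gamma_0$ and outside a compact set. Moreover $\rho$ is bounded away from zero and continuous outside $F\cap\Gamma_0$, and $m_1$ satisfies (\ref{growth}) for $r\le1$. So $m_1$ is a speed measure with the stated regularity.

We have $\hat V\in C^{1,\kappa}_{\rm loc}$, $\hat V\ge g$ and $\{\hat V=g\}=\Gamma_0$, which gives (F3). On $\Gamma_0^c$,
$$
\Delta\hat V=(2\alpha V_0\,dx+\nu)+(f\,dx-\nu)=\alpha\hat V\,m_1,
$$
which is (F1). On $\Gamma_0$ the measure $\alpha g\,m_1-\Delta g\,dx=(2\alpha g-\Delta g)\,dx$ is the absolutely continuous part of the non-negative measure (\ref{beta}) for $m_0$. This gives (F2), so $\hat V$ is a smooth fit solution.

However, $\Delta\hat V=\Delta g\,dx+\beta_0$ on $\Gamma_0$. So $\alpha\hat Vm_1-\Delta\hat V$ has the negative singular part $-\beta_0$. By Proposition \ref{riesz}, $\hat V$ is not $\alpha$-excessive for $m_1$, and hence it is not the value function.
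\end{proof}

\subsection{Example: Brownian motion sticky on a set}

Let $d-2<s<d$, and write $\HH^s$ for the $s$-dimensional Hausdorff measure. Let $E$ be a compact set with $\HH^s(E)>0$ and $\HH^s(E\cap B(x,r))\le Cr^s$ for all $x$ and $r$. For $c>0$ the speed measure
$$
m=2\,dx+2c\,\HH^s|_E
$$
defines a Brownian motion which is sticky on $E$.

\begin{proposition}\label{sticky}
\begin{itemize}
\item[(i)] If $s>d-1$, then $\Sigma=\emptyset$ for every reward.
\item[(ii)] If $s=d-1$, then each of {\rm(R)} and {\rm(H)} holds if and only if $E$ is purely unrectifiable.
\item[(iii)] If $s<d-1$, then {\rm(R)} holds. For $d=2$ and each $s\in(0,1)$ one can choose $E$ so that {\rm(H)} fails and $\HH^s(\Sigma)>0$ for some reward in $C_c^\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Theorem \ref{thmA}(i).

In (ii), condition (R) is pure unrectifiability of $E$ by definition, and (H) implies (R). If (H) fails, then $\beta\ne0$ for some smooth reward. Since $\beta$ is singular to Lebesgue measure, (\ref{bound}) gives $\beta\ll\HH|_E$. By (\ref{null}) we get $\HH(\Sigma)>0$, so (R) fails. (This last implication also follows directly from \cite{AHM}.)

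In (iii), $\HH(E)=0$, so (R) holds. Cai, Jeznach and Tolsa \cite[Theorem 1.1]{CJT}, extending work of David, Jeznach and Julia \cite{DJJ}, construct for each $s\in(0,1)$ a compact Ahlfors $s$-regular set $E\subset\R^2$ whose harmonic measure from infinity is comparable to $\HH^s|_E$. Let $U\supset E$ be a disc. By the strong Markov property and Harnack's inequality, the harmonic measure of $U\setminus E$ has the same null sets on $E$. So (H) fails, and Proposition \ref{well} gives a reward with $\beta(E)>0$. Now (\ref{null}) and (\ref{bound}) yield $\HH^s(E\cap\Sigma)>0$.
\end{proof}

For instance, stickiness on a segment in the plane destroys smooth fit on a set of positive length for a suitable smooth reward. Stickiness on the four-corner Cantor set, which also has positive finite length, never does. In the one-dimensional example of \cite{ST}, when the threshold is at the sticky point, identity (\ref{beta}) reads
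$$
(\sqrt{2\alpha}-1+2\alpha c)+(1-\sqrt{2\alpha})=2\alpha c.
$$
The first term is the atom of the representing measure, and the second is the jump of the derivative.

\subsection{Example: Liouville Brownian motion}

We first give a sufficient condition for (H) which allows $m$ to have dimension below $d-1$. The proof is a blow-up argument. For the use of blow-ups in the study of harmonic measure, see Azzam and Mourgoglou \cite{AM}. On the unit ball $U$ define
$$
m_{z,r}(N):=\frac{m(z+rN)}{m(B(z,r))},\qquad N\subset U.
$$

\begin{proposition}\label{blow}
Assume that for $m$-a.e.\ $z$ there are $r_k\downarrow0$, $s>d-2$ and $C<\infty$ such that $m_k:=m_{z,r_k}$ satisfies
\begin{equation}\label{tight}
m_k(B(x,t))\le Ct^s\ \text{ for all }k,x,t,\qquad\inf_km_k(O)>0
\end{equation}
for every non-empty open set $O\subset U$. Then {\rm(H)} holds.
\end{proposition}

\begin{proof}
Suppose not. Then there are a harmonic measure $\omega$, with extended Green function $u$, and a compact set $F$ with $m(F)>0$ on which $u=0$ and $\omega=bm$ with $b>0$. By the differentiation theorem we may choose $z\in F$ such that (\ref{tight}) holds and
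$$
m(B(z,r)\setminus F)+\big|\omega-b(z)\,m|_F\big|(B(z,r))=o\big(m(B(z,r))\big).
$$
Let $\mu_k$ be the restriction of $m_k$ to $(F-z)/r_k$. A suitable multiple $u_k$ of $u(z+r_k\,\cdot\,)$ satisfies $\Delta u_k=\mu_k+\eta_k$ in $U$, where $\eta_k$ and $m_k-\mu_k$ tend to zero in total variation. Write
$$
u_k=h_k-G_U\mu_k-G_U\eta_k,\qquad h_k\ge0\text{ harmonic}.
$$
By (\ref{tight}), the functions $G_U\mu_k$ are uniformly bounded and locally equicontinuous. Since $u_k=0$ $\mu_k$-a.e.,
$$
\int|h_k-G_U\mu_k|\,d\mu_k\le\int G_U|\eta_k|\,d\mu_k=\int G_U\mu_k\,d|\eta_k|\to0.
$$
As $\liminf\mu_k(B(0,1/2))>0$, Harnack's inequality shows that the $h_k$ are locally uniformly bounded. Along a subsequence, $\mu_k$ converges vaguely to a measure $\mu$, which has full support in $U$ by (\ref{tight}), and $h_k-G_U\mu_k$ converges locally uniformly to a continuous function $v$. Then $\Delta v=\mu$ and $v=0$ $\mu$-a.e. Full support forces $v\equiv0$, hence $\mu=0$, a contradiction.
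\end{proof}

Let $h$ be the whole-plane Gaussian free field with zero mean on the unit circle. For $\gamma\in(0,2)$ let $m=\lim_{\varepsilon\to0}\varepsilon^{\gamma^2/2}\e^{\gamma h_\varepsilon}dx$ be the Liouville measure \cite{DS}. Almost surely $m$ has full support, satisfies $m(B(x,t))\le Ct^s$ locally for a deterministic $s>0$, and is a speed measure. See Garban, Rhodes and Vargas \cite{GRV}. The associated diffusion is Liouville Brownian motion. Bou-Rabee and Gwynne \cite{BRG} have studied the obstacle problem for this measure with a point source.

\begin{corollary}
Let $\gamma\in(0,2)$. Almost surely the Liouville measure satisfies {\rm(H)}. Consequently, for almost every realization of the field and simultaneously for all $\alpha>0$, the set $\Sigma$ has zero length for every reward, and $\beta=0$ for every $C^2$ reward.
\end{corollary}

\begin{proof}
Weighting the field by $m(dz)$ adds $\gamma$ times the covariance kernel at $z$ to the field, see \cite[Section 3.3]{DS}. This replaces $m$ by $\tilde m(dx):=|x-z|^{-\gamma^2}m(dx)$, up to a positive continuous factor which does not affect (\ref{tight}). It therefore suffices to show that, for Lebesgue-a.e.\ fixed $z$, the measure $\tilde m$ a.s.\ satisfies the hypothesis of Proposition \ref{blow} at $z$. By the same weighting formula, for a.e.\ $z$ the measure $\tilde m$ a.s.\ has full support and satisfies the local bound $Ct^s$.

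Modulo additive constants, $h$ is invariant in law under translations and dilations. Hence the law of $\tilde m_{z,r}$ does not depend on $r$. Fix $\eta>0$ and a countable base $(O_i)$ of non-empty open subsets of $U$. There are deterministic constants $C$ and $c_i>0$ such that, for each $r$, with probability at least $1-\eta$,
$$
\tilde m_{z,r}(B(x,t))\le Ct^s\ \text{ for all }x,t,\qquad\tilde m_{z,r}(O_i)\ge c_i\ \text{ for all }i.
$$
By Fatou's lemma, with probability at least $1-\eta$ this event occurs for infinitely many $r=1/k$. Letting $\eta\downarrow0$ proves (H). The remaining claims follow from Theorems \ref{thmB} and \ref{thmA}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} D. H. Armitage and S. J. Gardiner. \emph{Classical Potential Theory}. Springer, 2001.

\bibitem{AHM} J. Azzam, S. Hofmann, J. M. Martell, S. Mayboroda, M. Mourgoglou, X. Tolsa and A. Volberg. Rectifiability of harmonic measure. \emph{Geom. Funct. Anal.} 26 (2016), 703--728.

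\bibitem{AM} J. Azzam and M. Mourgoglou. Tangent measures and absolute continuity of harmonic measure. \emph{Rev. Mat. Iberoam.} 34 (2018).

\bibitem{BG} R. M. Blumenthal and R. K. Getoor. \emph{Markov Processes and Potential Theory}. Academic Press, 1968.

\bibitem{BRG} A. Bou-Rabee and E. Gwynne. Harmonic balls in Liouville quantum gravity. arXiv:2208.11795.

\bibitem{Bo} J. Bourgain. On the Hausdorff dimension of harmonic measure in higher dimension. \emph{Invent. Math.} 87 (1987), 477--483.

\bibitem{BP} H. Brezis and A. C. Ponce. Kato's inequality when $\Delta u$ is a measure. \emph{C. R. Math. Acad. Sci. Paris} 338 (2004), 599--604.

\bibitem{CK} L. A. Caffarelli and D. Kinderlehrer. Potential methods in variational inequalities. \emph{J. Analyse Math.} 37 (1980), 285--295.

\bibitem{CJT} Y. Cai, C. Jeznach and X. Tolsa. A circular Cantor construction without dimension drop for harmonic measure. arXiv:2610.15759.

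\bibitem{CCMS} S. Christensen, F. Crocce, E. Mordecki and P. Salminen. On optimal stopping of multidimensional diffusions. \emph{Stochastic Process. Appl.} 129 (2019), 2561--2581.

\bibitem{CM} F. Crocce and E. Mordecki. Explicit solutions in one-sided optimal stopping problems for one-dimensional diffusions. \emph{Stochastics} 86 (2014), 491--509.

\bibitem{Da} B. E. J. Dahlberg. Estimates of harmonic measure. \emph{Arch. Rational Mech. Anal.} 65 (1977), 275--288.

\bibitem{DJJ} G. David, C. Jeznach and A. Julia. Cantor sets with absolutely continuous harmonic measure. arXiv:2303.02055.

\bibitem{DP} T. De Angelis and G. Peskir. Global $C^1$ regularity of the value function in optimal stopping problems. \emph{Ann. Appl. Probab.} 30 (2020), 1007--1031.

\bibitem{DS} B. Duplantier and S. Sheffield. Liouville quantum gravity and KPZ. \emph{Invent. Math.} 185 (2011), 333--393.

\bibitem{FFR} S. Federico, G. Ferrari and M. Rosestolato. Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.

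\bibitem{GRV} C. Garban, R. Rhodes and V. Vargas. Liouville Brownian motion. \emph{Ann. Probab.} 44 (2016), 3076--3110.

\bibitem{Ja} S. D. Jacka. Local times, optimal stopping and semimartingales. \emph{Ann. Probab.} 21 (1993), 329--339.

\bibitem{JN} S. D. Jacka and D. Norgilas. On the compensator in the Doob--Meyer decomposition of the Snell envelope. \emph{SIAM J. Control Optim.} 57 (2019). arXiv:1703.08413.

\bibitem{LZ} D. Lamberton and M. Zervos. On the optimal stopping of a one-dimensional diffusion. \emph{Electron. J. Probab.} 18 (2013).

\bibitem{LVV} J. L. Lewis, G. C. Verchota and A. L. Vogel. Wolff snowflakes. \emph{Pacific J. Math.} 218 (2005), 139--166.

\bibitem{Ma} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{NTV} F. Nazarov, X. Tolsa and A. Volberg. The Riesz transform, rectifiability, and removability for Lipschitz harmonic functions. \emph{Publ. Mat.} 58 (2014), 517--532.

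\bibitem{Pe} G. Peskir. Principle of smooth fit and diffusions with angles. \emph{Stochastics} 79 (2007), 293--302.

\bibitem{Sa} P. Salminen. Optimal stopping of one-dimensional diffusions. \emph{Math. Nachr.} 124 (1985), 85--101.

\bibitem{ST} P. Salminen and B. Q. Ta. Differentiability of excessive functions of one-dimensional diffusions and the principle of smooth fit. arXiv:1310.1901.

\bibitem{Sh} A. N. Shiryaev. \emph{Optimal Stopping Rules}. Springer, 1978.

\bibitem{To} X. Tolsa. \emph{Analytic Capacity, the Cauchy Transform, and Non-homogeneous Calder\'on--Zygmund Theory}. Birkh\"auser, 2014.

\bibitem{Vo} A. Volberg. \emph{Calder\'on--Zygmund Capacities and Operators on Nonhomogeneous Spaces}. CBMS Regional Conference Series in Mathematics 100, Amer. Math. Soc., 2003.

\bibitem{Wo1} T. H. Wolff. Plane harmonic measures live on sets of $\sigma$-finite length. \emph{Ark. Mat.} 31 (1993), 137--172.

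\bibitem{Wo2} T. H. Wolff. Counterexamples with harmonic gradients in $\R^3$. In \emph{Essays on Fourier Analysis in Honor of Elias M. Stein}, Princeton University Press, 1995, 321--384.

\end{thebibliography}

\end{document}
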